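\documentclass[11pt,oneside,article]{memoir}

\settypeblocksize{*}{35pc}{*}
\setlrmargins{*}{*}{1}
\setulmarginsandblock{1in}{1in}{*}
\checkandfixthelayout

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{tikz-cd}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\setsecnumdepth{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\UU}{\mathbb{U}}
\newcommand{\yon}{\mathsf{y}}
\newcommand{\unit}{\overline{\yon}}
\newcommand{\poly}{\mathbf{Poly}}
\newcommand{\polytree}{\mathbf{PolyTr}_\UU}
\newcommand{\tree}{\mathbf{Tr}_\UU}
\newcommand{\rel}{\mathbf{Rel}}
\newcommand{\tc}[1]{\mathtt{#1}}
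\newcommand{\id}{\mathrm{id}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\at}[1]{\langle #1\rangle}

\begin{document}

\title{Polynomial trees are monoidal closed: a proof by relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial tree describes an interface that may change after every exchange of an output and an input. Spivak showed that these trees form a monoidal closed category. His proof presents the morphisms and the internal hom as limits of towers, and establishes the structure one level of the tower at a time.

We give a simpler proof. If outputs and inputs are counted as separate steps, a polynomial tree is an ordinary rooted tree, and a morphism is a relation between nodes that is locally a function, pointing forward and backward in turn. Composition and tensor product are those of relations, so the symmetric monoidal axioms are inherited. Closure is obtained by currying at each node, and naturality comes with it.
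\end{abstract}

\chapter{Introduction}

When one party speaks on behalf of another, messages cross between them in alternating directions. An output $i$ of the first is translated into an output $j$ of the second, the reply $e$ is translated back into a reply $d$, and the conversation goes on.
\[
\begin{tikzcd}[column sep=2.2em, row sep=1.8em]
\tc{p}\ar[r,dash] & i\ar[r,dash]\ar[d,mapsto] & d\ar[r,dash] & i'\ar[r,dash]\ar[d,mapsto] & d'\ar[r,dash] & \cdots\\
\tc{q}\ar[r,dash] & j\ar[r,dash] & e\ar[r,dash]\ar[u,mapsto] & j'\ar[r,dash] & e'\ar[r,dash]\ar[u,mapsto] & \cdots
\end{tikzcd}
\]
One round of this is a map of polynomial functors \cite{NS}. To let the available messages depend on the conversation so far, Spivak \cite{Spi} introduced the category $\polytree$ of \emph{polynomial trees} over a universe $\UU$. His main theorem \cite[Theorem~3.16]{Spi} is that this category is monoidal closed:
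\[
\polytree(\tc{r}\otimes\tc{p},\,\tc{q})\cong\polytree(\tc{r},\,[\tc{p},\tc{q}]).
\]

The proof in \cite{Spi}, which is the only one we know of, works with towers of finite approximations. Composition and tensor product are built by induction on a tower of sets, and their laws are argued at each level. The internal hom comes from a second tower, of polynomials. For the adjunction one rearranges six nested sums and products at each level and passes to the limit; naturality is left implicit.

Our starting point is that a morphism is determined by which conversations in the top row it matches with which conversations in the bottom row. It is therefore a \emph{relation}, and the relations that occur can be characterized without recursion (Definition~\ref{def.morphism}). This has three consequences.
\begin{itemize}
\item The category laws, functoriality of $\otimes$, and naturality and coherence of the structure maps need no separate proofs, because they hold for all relations.
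\item The internal hom is an explicit tree of finite sequences, so the second tower and its limit disappear.
\item Closure becomes the statement that $\ev\circ(\psi\otimes\id)=\varphi$ has a unique solution $\psi$. The equation dictates $\psi$ at each node, and naturality is then automatic.
\end{itemize}
What we keep from the earlier argument is currying for polynomials. This is the one-round case of the theorem, and we include its short proof. No result of \cite{Spi} is assumed.

Several of the ideas have a history. The formula for the internal hom, which descends from de~Paiva's Dialectica categories \cite{Pai}, was given for state-based games by Hyvernat \cite[Definition~2.4]{Hyv}. He proved that his category of games and simulations is closed by the same rearrangement of sums and products as in \cite{Spi} \cite[Proposition~2.2]{Hyv}. Synchronous processes are treated as relations extended in time in \cite{AGN}, strategies are sent to relations between positions in \cite{HS}, and maps whose components alternate in direction are studied in \cite{Cap}. Our Lemma~\ref{lem.compose} is a synchronous form of the covering lemma of game semantics \cite[\S1]{Abr}. The contribution here is the relational description of $\polytree$ and the proof it yields.

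\paragraph{Plan of the paper.}
Section~\ref{sec.prelim} fixes notation for polynomials. Section~\ref{sec.trees} contains the proof, carried out for rooted trees and relations. Section~\ref{sec.compare} unwinds the definitions of \cite{Spi} to see that they describe the same structure.

\chapter{Preliminaries}\label{sec.prelim}

Everything in this section is standard; see \cite{NS}.

\section{Polynomials and currying}

A \emph{polynomial} $p=\sum_{i:p(1)}\yon^{p[i]}$ is given by a set $p(1)$ of \emph{positions} and a set $p[i]$ of \emph{directions} at each position. A \emph{map} $a\colon p\to q$ consists of a function $a_1\colon p(1)\to q(1)$ and functions $a^\sharp_i\colon q[a_1(i)]\to p[i]$ for $i:p(1)$. Maps are composed by composing these functions, giving a category $\poly$. The tensor product multiplies positions and multiplies directions, both on objects and on maps. It and the internal hom are
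\[
p\otimes q\coloneqq\sum_{(i,j):p(1)\times q(1)}\yon^{p[i]\times q[j]},
\qquad
[p,q]\coloneqq\sum_{a:\poly(p,q)}\yon^{\sum_{i:p(1)}q[a_1(i)]}.
\]
The \emph{evaluation} map $\varepsilon\colon[p,q]\otimes p\to q$ sends a position $(a,i)$ to $a_1(i)$, and sends a direction $e$ there back to $((i,e),a^\sharp_i(e))$.

\begin{lemma}\label{lem.curry}
For each $c\colon r\otimes p\to q$ there is a unique $\widehat{c}\colon r\to[p,q]$ with $\varepsilon\circ(\widehat{c}\otimes\id_p)=c$.
\end{lemma}

\begin{proof}
A map $b\colon r\to[p,q]$ consists of a map $a^k\coloneqq b_1(k)\colon p\to q$ and a function $b^\sharp_k$ for each $k:r(1)$. The equation $\varepsilon\circ(b\otimes\id_p)=c$ reads
\begin{equation}\label{eqn.curry}
a^k_1(i)=c_1(k,i),
\qquad
\big(b^\sharp_k(i,e),\,(a^k)^\sharp_i(e)\big)=c^\sharp_{(k,i)}(e),
\end{equation}
and this is a definition of $a^k$ and $b^\sharp_k$.
\end{proof}

\section{Universes}

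As in \cite{Spi}, let $\UU$ be any set of cardinalities that contains $1$ and is closed under dependent sums and products; the finite cardinalities are an example. Call a set \emph{small} if its cardinality is in $\UU$. If $p$ and $q$ have small sets of positions and directions, the formulas above show that $p\otimes q$ and $[p,q]$ do too.

\chapter{The category $\tree$ of trees and alternating relations}\label{sec.trees}

\section{Trees}

In this section we describe an evolving interface by its tree of conversations, in which each output and each input takes one step.

\begin{definition}
A \emph{tree} $\tc{p}$ is a diagram of sets $\tc{p}_0\leftarrow\tc{p}_1\leftarrow\tc{p}_2\leftarrow\cdots$ with small fibers, where $\tc{p}_0$ has a single element, the \emph{root}. Elements of $\tc{p}_n$ are \emph{nodes of depth $n$}, and are called \emph{even} or \emph{odd} according to $n$. The arrows send a node to its \emph{parent}, and $\ch(u)$ denotes the set of \emph{children} of $u$. A \emph{subtree} is a set of nodes that contains the root and is closed under taking parents.
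\end{definition}

Each even node $u$ carries a polynomial, whose positions are the children of $u$ and whose directions are its grandchildren:
\[
\at{u}\coloneqq\sum_{i:\ch(u)}\yon^{\ch(i)}.
\]
The \emph{tensor product} of trees is their levelwise product, $(\tc{p}\otimes\tc{q})_n\coloneqq\tc{p}_n\times\tc{q}_n$. Thus $\ch(u,v)=\ch(u)\times\ch(v)$ and $\at{(u,v)}=\at{u}\otimes\at{v}$. The tree with one node of each depth is denoted $\unit$.

\section{Morphisms and their composition}

In this section we define morphisms as relations, explain how to specify one, and show that they compose.

\begin{definition}\label{def.morphism}
A \emph{morphism}, or \emph{alternating relation}, $\varphi\colon\tc{p}\to\tc{q}$ is a subtree $\varphi\subseteq\tc{p}\otimes\tc{q}$ such that, for every $(u,v)\in\varphi$, the relation $\varphi\cap(\ch(u)\times\ch(v))$ is the graph of a function
\[
\ch(u)\to\ch(v)\quad\text{if $(u,v)$ is even,}
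\qquad\qquad
\ch(u)\leftarrow\ch(v)\quad\text{if $(u,v)$ is odd.}
\]
We write $\tree(\tc{p},\tc{q})$ for the set of morphisms.
\end{definition}

\begin{example}[Short conversations]
For trees with no nodes beyond depth $1$, a morphism is a function between the sets of nodes of depth $1$. For trees with no nodes beyond depth $2$, it is a map between the polynomials at the roots.
\end{example}

In general, the functions at an even node $(u,v)\in\varphi$ and at its children form a map of polynomials $\varphi_{u,v}\colon\at{u}\to\at{v}$, the \emph{local map} of $\varphi$. Define the \emph{outcomes} of any map $a\colon\at{u}\to\at{v}$ to be the pairs
\[
\big(a^\sharp_i(e),\,e\big)\qquad\text{for } i:\ch(u) \text{ and } e:\ch(a_1(i)).
\]
The grandchildren of $(u,v)$ in $\varphi$ are then the outcomes of $\varphi_{u,v}$. Local maps can be prescribed freely, in the following sense.

\begin{lemma}\label{lem.grow}
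Let $W$ be a set of even nodes of $\tc{p}\otimes\tc{q}$ containing the root. For each $(u,v)\in W$, suppose given a map $\at{u}\to\at{v}$ whose outcomes lie in $W$. Then exactly one morphism $\tc{p}\to\tc{q}$ has all its even nodes in $W$ and has the given local map at each of them.
\end{lemma}

\begin{proof}
Such a morphism contains the root. If it contains an even node $(u,v)$ with given map $a$, then the children of $(u,v)$ that it contains must be the pairs $(i,a_1(i))$, and the grandchildren must be the outcomes of $a$. These outcomes are again in $W$, so this rule defines a unique subtree by recursion on depth. It is a morphism, with functions $a_1$ at $(u,v)$ and $a^\sharp_i$ at $(i,a_1(i))$.
\end{proof}

Morphisms $\varphi\colon\tc{p}\to\tc{q}$ and $\psi\colon\tc{q}\to\tc{r}$ are composed as relations: $(u,w)\in\psi\circ\varphi$ iff there is a node $v$, called a \emph{witness}, with $(u,v)\in\varphi$ and $(v,w)\in\psi$.

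\begin{lemma}\label{lem.compose}
The relation $\psi\circ\varphi$ is a morphism. Each of its nodes $(u,w)$ has a unique witness $v$, and at even nodes $(\psi\circ\varphi)_{u,w}=\psi_{v,w}\circ\varphi_{u,v}$.
\end{lemma}

\begin{proof}
The root has a unique witness, and the parent of a witness is a witness for the parent. In particular, $\psi\circ\varphi$ is a subtree. Suppose that $(u,w)$ has the unique witness $v$. Any witness for a child of $(u,w)$ is then a child of $v$. So the relation between $\ch(u)$ and $\ch(w)$ is the composite, through $\ch(v)$, of two functions that point the same way. It is therefore a function pointing that way, and each pair in its graph has a unique witness. By induction on depth, this holds at every node. Applying it at an even node and at its children gives the formula.
\end{proof}

\section{Monoidal structure}

In this section we obtain all the symmetric monoidal axioms at once from the category $(\rel,1,\times)$ of sets and relations. For $\varphi\colon\tc{p}\to\tc{q}$ and $\varphi'\colon\tc{p}'\to\tc{q}'$, let $\varphi\otimes\varphi'$ be the levelwise product of relations. It consists of the nodes $((u,u'),(v,v'))$ with $(u,v)\in\varphi$ and $(u',v')\in\varphi'$ of equal depth.

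\begin{proposition}\label{prop.monoidal}
Trees and their morphisms form a symmetric monoidal category $(\tree,\unit,\otimes)$, and the local maps of $\varphi\otimes\varphi'$ are $\varphi_{u,v}\otimes\varphi'_{u',v'}$.
\end{proposition}

\begin{proof}
A product of two functions that point the same way is a function pointing that way, so $\varphi\otimes\varphi'$ is a morphism with the stated local maps. A bijection is a function in both directions, so the graph of any levelwise bijection preserving parents is a morphism. This supplies identities, as well as associators, unitors, braidings and their inverses, from the usual bijections between products of sets.

At each depth, all these operations are those of $(\rel,1,\times)$. Every axiom of a symmetric monoidal category equates two parallel morphisms built from them. The two sides agree at each depth because the axiom holds in $\rel$, so they are equal.
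\end{proof}

\section{Monoidal closure}

In this section we construct the internal hom and prove its universal property. A conversation in $[\tc{p},\tc{q}]$ alternates between announcing a local map and learning one of its outcomes.

\begin{definition}\label{def.ihom}
The nodes of the tree $[\tc{p},\tc{q}]$ are the nonempty finite sequences
\[
(u,v),\ a,\ (u',v'),\ a',\ (u'',v''),\ \ldots
\]
in which $(u,v)$ is the root of $\tc{p}\otimes\tc{q}$, $a$ is a map $\at{u}\to\at{v}$, $(u',v')$ is an outcome of $a$, $a'$ is a map $\at{u'}\to\at{v'}$, and so on. The root is the one-term sequence, and the parent of any other sequence is obtained by deleting its last term.
\end{definition}

An even node $h$ ends in a pair, which we denote $(u_h,v_h)$. An outcome $(a^\sharp_i(e),e)$ determines $(i,e)$, since $i$ is the parent of its first entry. We may therefore identify
\begin{equation}\label{eqn.ihom}
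\at{h}=[\at{u_h},\at{v_h}].
\end{equation}
In particular, all sets of children in $[\tc{p},\tc{q}]$ are small.

At each node $((h,u_h),v_h)$ of $([\tc{p},\tc{q}]\otimes\tc{p})\otimes\tc{q}$, with $h$ even, prescribe the local map $\varepsilon\colon\at{h}\otimes\at{u_h}\to\at{v_h}$. By the definition of $\varepsilon$, its outcomes are the nodes $((h',u_{h'}),v_{h'})$, where $h'$ runs over all grandchildren of $h$. Lemma~\ref{lem.grow} thus gives a morphism
\[
\ev\colon[\tc{p},\tc{q}]\otimes\tc{p}\to\tc{q}
\]
whose even nodes are exactly the $((h,u_h),v_h)$, with local map $\varepsilon$ at each.

\begin{theorem}\label{thm.closed}
For every $\varphi\colon\tc{r}\otimes\tc{p}\to\tc{q}$ there is a unique $\psi\colon\tc{r}\to[\tc{p},\tc{q}]$ with $\ev\circ(\psi\otimes\id_{\tc{p}})=\varphi$. Hence $(\tree,\unit,\otimes,[-,-])$ is symmetric monoidal closed:
\[
\tree(\tc{r}\otimes\tc{p},\,\tc{q})\cong\tree(\tc{r},\,[\tc{p},\tc{q}])
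\]
naturally in $\tc{p}$, $\tc{q}$ and $\tc{r}$.
\end{theorem}

\begin{proof}
For an even node $(w,h)$ of $\tc{r}\otimes[\tc{p},\tc{q}]$, put $\rho(w,h)\coloneqq((w,u_h),v_h)$. Let $\psi\colon\tc{r}\to[\tc{p},\tc{q}]$ be any morphism. The even nodes of $\ev\circ(\psi\otimes\id)$ are the $\rho(w,h)$ with $(w,h)\in\psi$ even. By Lemma~\ref{lem.compose} and Proposition~\ref{prop.monoidal}, its local map at $\rho(w,h)$ is $\varepsilon\circ(\psi_{w,h}\otimes\id)$. By the uniqueness in Lemma~\ref{lem.grow}, this morphism equals $\varphi$ iff these nodes lie in $\varphi$ and these maps are the local maps of $\varphi$. By Lemma~\ref{lem.curry}, that is to say
\begin{equation}\label{eqn.solve}
\rho(w,h)\in\varphi
\quad\text{and}\quad
\psi_{w,h}=\widehat{\varphi_{\rho(w,h)}}
\qquad\text{for every even }(w,h)\in\psi.
\end{equation}
Now $W\coloneqq\rho^{-1}(\varphi)$ contains the root. For $(w,h)\in W$ and $c\coloneqq\varphi_{\rho(w,h)}$, equation \eqref{eqn.curry} shows that $\rho$ sends the outcome of $\widehat{c}$ indexed by $k$ and $(i,e)$ to $(c^\sharp_{(k,i)}(e),e)$. This is an outcome of $c$, so it lies in $\varphi$. Thus the outcomes of $\widehat{c}$ lie in $W$, and by Lemma~\ref{lem.grow} exactly one $\psi$ satisfies \eqref{eqn.solve}.

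The second sentence of the theorem is the usual restatement of the first.%
\footnote{If there is a universal arrow from a functor $F$ to each object of its codomain, then these arrows are the counit of an adjunction with left adjoint $F$. If $F$ depends functorially on a parameter, the right adjoints form a bifunctor in a unique way that makes the bijection natural in the parameter too \cite[IV.1, Theorem~2; IV.7, Theorem~3]{Mac}.}
\end{proof}

\chapter{Relationship to $\polytree$}\label{sec.compare}

It remains to match our definitions with those of \cite[\S\S3.1--3.3]{Spi}, which we recall first.

\section{The coinductive definitions}

Fix a \emph{canonical} set of each cardinality in $\UU$. An object of $\polytree$ is a possibly infinite tree with nodes labeled by polynomials, whose sets of positions and directions are canonical. It is given by a root polynomial $p$, together with a child tree $\tc{p}_{i,d}$ for each $i:p(1)$ and $d:p[i]$. If $\tc{p}$ and $\tc{q}$ have root polynomials $p$ and $q$, then $\polytree(\tc{p},\tc{q})$ is the limit of the sets
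\begin{equation}\label{eqn.tower}
M^{0}(\tc{p},\tc{q})\coloneqq1,
\qquad
M^{n+1}(\tc{p},\tc{q})\coloneqq\prod_{i:p(1)}\,\sum_{j:q(1)}\,\prod_{e:q[j]}\,\sum_{d:p[i]}M^{n}(\tc{p}_{i,d},\tc{q}_{j,e})
\end{equation}
along the projections induced by $M^1\to1$. Identities, composites, tensor products and structure isomorphisms all follow one rule: perform the operation of $\poly$ at the root, and repeat on the corresponding child trees. The unit has $\yon$ at every node. When a construction yields a set that is not canonical, it is tacitly relabeled along a chosen bijection.

\section{Recovering $\polytree$}

\begin{proposition}\label{prop.compare}
There is a symmetric monoidal equivalence $\polytree\simeq\tree$ sending each polynomial tree to its tree of finite paths $(i,d,i',d',\ldots)$, of even or odd length.
\end{proposition}

\begin{proof}
\emph{Objects.} Given a tree in $\tree$, choose a bijection from each set of children to a canonical set. Naming each node by the labels along the path to it gives an isomorphism with the tree of paths of a polynomial tree.

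\emph{Morphisms.} Consider subtrees of $\tc{p}\otimes\tc{q}$ that have no nodes beyond depth $2n$ and satisfy Definition~\ref{def.morphism} at depths less than $2n$. For $n=0$ there is just one. To give one for $n+1$ is to give a partner $j$ for each $i$, then a partner $d$ for each child $e$ of $j$, and then such a subtree for $n$ starting from $(d,e)$. So these subtrees form the sets \eqref{eqn.tower}, and the projections are truncations. Taking unions identifies compatible sequences of them with alternating relations.

\emph{Operations.} Under this identification, the root map of $\varphi$ is its local map at the root, and its child morphisms are the parts of $\varphi$ starting from its nodes of depth $2$. Our identities, tensor products and structure isomorphisms are defined levelwise, so they follow the rule above. Composition follows it by Lemma~\ref{lem.compose}: local maps compose, and the witness of a descendant of a node descends from the witness of that node. Since the rule determines its result at every depth, the two sets of operations agree, up to the isomorphisms of trees given by the relabeling.
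\end{proof}

\begin{corollary}[{\cite[Theorem~3.16]{Spi}}]\label{cor.main}
For every universe $\UU$, the category $(\polytree,\unit,\otimes)$ is symmetric monoidal closed. Its internal hom $[\tc{p},\tc{q}]$ has root polynomial $[p,q]$, and its child tree at position $a$ and direction $(i,e)$ is $[\tc{p}_{i,a^\sharp_i(e)},\,\tc{q}_{a_1(i),e}]$.
\end{corollary}

\begin{proof}
Transport Theorem~\ref{thm.closed} along Proposition~\ref{prop.compare}. The root and the child trees are read off from Definition~\ref{def.ihom} and \eqref{eqn.ihom}.
\end{proof}

\begin{remark}[The second tower]
In \cite[\S3.4]{Spi}, the internal hom is introduced as a limit of polynomials $[\tc{p},\tc{q}]^{(n)}$, which satisfy the recurrence \eqref{eqn.tower} starting from $\yon$. The statement of the theorem requires a tree, and the tree used in the proof there is the one in Corollary~\ref{cor.main}. The polynomials can be recovered from it. For any polynomial tree $\tc{t}$, put $\tc{t}^{(0)}\coloneqq\yon$ and $\tc{t}^{(n+1)}\coloneqq\sum_i\prod_d\tc{t}_{i,d}^{(n)}$. For $\tc{t}=[\tc{p},\tc{q}]$, this is that recurrence with its products distributed over its sums.
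\end{remark}

\begin{remark}[Products]
Contrary to \cite[Remark~3.15]{Spi}, the category $\polytree$ has finite products whenever $\UU$ contains the finite cardinalities. The tree whose root has a single, childless child is terminal. For $\tc{p}\times\tc{q}$, take the nodes of depth $1$ to be the pairs $(i,j):\tc{p}_1\times\tc{q}_1$, and attach to $(i,j)$ disjoint copies of the proper descendants of $i$ and of $j$. The first projection relates the two roots, relates $(i,j)$ to $i$, and relates each copied descendant of $i$ to its original; the second is similar. A morphism $\tc{r}\to\tc{p}\times\tc{q}$ chooses a pair $(i,j)$ for each $k:\tc{r}_1$, and then continues independently on the two copies, since a function out of $\ch(i)+\ch(j)$ is a pair of functions. Composing with the projections therefore gives a bijection with pairs of morphisms $\tc{r}\to\tc{p}$ and $\tc{r}\to\tc{q}$.
\end{remark}

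\renewcommand{\bibname}{References}
\end{document}
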